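# Growth of the Event Count for Linear Time-Delay Systems with a Fast-Decaying Triggering Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper estimates the number $N(T)$ of events generated up to time $T$ by a Halanay-based triggering scheme for linear time-delay systems, when the exponential threshold decays faster than the certified rate of the Lyapunov function. The known stability conditions and a positive relative threshold are assumed. If the delay has $q$ polynomially bounded derivatives, the exponential growth rate implied by the existing analysis can be divided by $2q+2$. For a class of smooth delays containing the constant ones, $\ln N(T)=O(\sqrt{T\ln T})$ in every dimension. For scalar systems with a nondecreasing delayed argument, $N(T)=O(T^2)$. Two examples with sufficiently fast thresholds show that the factor $2q+2$ and the orders $\sqrt{T\ln T}$ and $T^2$ are optimal for the respective classes of delays.

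## I. Introduction

Event-triggered control is meant to save control updates. For delay-free systems, a threshold proportional to the state typically keeps the updates uniformly apart [1]. With a state delay, the trajectory can pass through the origin, and the same rule can exhibit Zeno behavior [2]. A remedy is to include an exponentially decaying term in the threshold. This term is usually required to decay more slowly than a guaranteed convergence rate of the system, both without delays [3] and with delays [4].

The scheme of Zhang [5], whose key lemma is reproved in [6], is an exception. It is exponentially stabilizing and Zeno-free for every threshold rate $\beta>0$ and every bounded continuous delay $\tau$. A minimum inter-event time is obtained in [5] when $\beta\le\lambda$, where $\lambda$ is the rate certified by a Halanay-type inequality. This rate can be very small. Both examples in [5] have $\lambda<0.01$, and they are run with $\beta=0.11$ and $\beta=1$. It is therefore natural to ask *how many events a fast threshold costs*. For $\beta>\lambda$, the proof in [5] yields only $N(T)=O(e^{(\beta-\lambda)T})$. Event counts for delay systems are tabulated numerically in [4], and average sampling rates of delay-free systems are computed in [7]. We are not aware of a better estimate in the present setting.

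We show that the answer depends on properties of the delay that play no role in the stability analysis. Under the conditions of [5], with $\beta>\lambda$ and a positive relative threshold, we prove the following bounds.

| Dimension | Delay | Upper bound on $N(T)$ |
|---|---|---|
| any | $C^q$ with polynomially bounded derivatives | $T^{O(1)}e^{(\beta-\lambda)T/(2q+2)}$ |
| any | smooth and satisfying (13), e.g., constant or $2-\sin(t^2)$ | $e^{O(\sqrt{T\ln T})}$ |
| one | $t-\tau(t)$ nondecreasing | $O(T^2)$ |

For large $\beta$, we obtain corresponding lower bounds from the scalar plant of [2], [4], [5] by changing only its delay. In the first row, the lower bound has a constant independent of $\beta$ and $q$ in place of $\lambda$. In the other rows the orders match. In particular, for scalar plants $\dot\tau\le1$ guarantees at most quadratic growth, while $\dot\tau\le1+\varepsilon$ permits exponential growth for every $\varepsilon>0$.

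The first two bounds use the classical idea of controlling oscillations by polynomial approximation [8], [9]. The third builds on the counting of sign changes for scalar delay equations [10], [11]. Neither tool applies directly to a sampled trajectory, as explained in Remark 1.

Section II states the problem. Section III develops the counting inequalities, and Section IV derives the growth estimates. The lower bounds are proved in Section V, and Section VI concludes the paper.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$ and for the induced matrix norm. The length of an interval $J$ is $|J|$, and $J^\rho$ is the set of complex numbers within distance $\rho$ of $J$. We put $[a]_+=\max\{a,0\}$. Derivatives of the state at event times are taken from the right.

## II. Problem Formulation

Consider the closed-loop system

$$
\dot x(t)=A_1x(t)+A_2x(r(t))+BK\hat x(t),\qquad r(t)=t-\tau(t), \tag{1}
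$$

where $x(t)\in\mathbb R^n$, the delay $\tau:[0,\infty)\to[0,\bar\tau]$ is continuous, and $\hat x(t)=x(t_k)$ on $[t_k,t_{k+1})$. The initial function $\phi:[-\bar\tau,0]\to\mathbb R^n$ is continuous and not identically zero. Let $V=x^\top Px$ with $P>0$, and let $\|V_0\|_{\bar\tau}=\max_{[-\bar\tau,0]}V$. The event times of [5] are $t_0=0$ and

$$
t_{k+1}=\inf\big\{t>t_k:\ 2x^\top(t)PBK\,(x(t_k)-x(t))\ge\sigma V(t)+\alpha\|V_0\|_{\bar\tau}e^{-\beta t}\big\}. \tag{2}
$$

We use the following result from [5, Theorem 1 and its proof] and [6]. Let $b,h,\alpha,\beta>0$ and $\sigma\ge0$ satisfy $\alpha+\sigma<h$ and

$$
\begin{bmatrix}(A_1+BK)^\top P+P(A_1+BK)+(b+h)P&PA_2\\ A_2^\top P&-bP\end{bmatrix}<0. \tag{3}
$$

Let $\lambda>0$ solve $b+h-\sigma=be^{\lambda\bar\tau}+\lambda+\alpha$. Then (1)–(2) is Zeno-free, and $V(t)\le\|V_0\|_{\bar\tau}e^{-\min\{\lambda,\beta\}t}$ for $t\ge0$.

**Standing assumption.** These conditions hold with $\sigma>0$ and $\beta>\lambda$.

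Scaling $\phi$ does not change the event times, so we normalize $\|V_0\|_{\bar\tau}=1$ and put $\delta(t)=\sqrt\alpha\,e^{-\beta t/2}$. Unless stated otherwise, $C$ and $c$ denote positive constants, not always the same, that depend only on the matrices and on $\bar\tau,\alpha,\beta,\sigma,\lambda$. In particular,

$$
\|x(t)\|\le Ce^{-\lambda t/2},\qquad t\ge-\bar\tau. \tag{4}
$$

Our objective is to estimate $N(T)=\#\{k\ge1:\ t_k\le T\}$.

## III. Counting Inequalities

We first show that every event requires a definite relative change of the state. For $t_{k+1}<\infty$, define the *size* of the event at $t_{k+1}$ by

$$
\mu_k=\|x(t_k)\|+\|x(t_{k+1})\|+\delta(t_{k+1}).
$$

**Lemma 1.** *There is $\kappa\in(0,1]$, depending only on $P$, $BK$ and $\sigma$, such that*

$$
\|x(t_{k+1})-x(t_k)\|\ge\kappa\mu_k. \tag{5}
$$

*Moreover, for $t,T\ge0$,*

$$
\|BK\hat x(t)\|+\|\dot x(t)\|\le Ce^{-\lambda t/2},\qquad N(T)\le Ce^{(\beta-\lambda)T/2}. \tag{6}
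$$

*Proof.* At $t=t_{k+1}$, rule (2) gives $x\ne0$ and

$$
2\|PBK\|\,\|x\|\,\|x(t_k)-x\|\ge\sigma V+\delta^2\ge c\|x\|(\|x\|+\delta).
$$

Dividing by $\|x\|$ and using $\|x(t_k)\|\le\|x\|+\|x(t_k)-x\|$ proves (5).

Let $t\in[t_k,t_{k+1})$. If $t-t_k\le1$, the bound on $BK\hat x(t)$ follows from (4). Otherwise $\hat x$ is constant on $[t-1,t]$, and the bound follows from (4) after integrating (1) over this interval. Equation (1) then bounds $\dot x$.

By (5), consecutive events in $[j,j+1]$ are therefore at least $ce^{-(\beta-\lambda)j/2}$ apart. Summing over the integers $0\le j\le T$ completes the proof. ∎

A polynomial approximation of the state controls all events whose size is well above the approximation error.

**Lemma 2.** *Let $a,X,\ell>0$, and let $J\subset[0,\infty)$ be an interval with $|J|\le\ell$. Suppose that a polynomial $p$ with coefficients in $\mathbb R^n$ satisfies $\|x-p\|\le a$ on $J$ and $\|p\|\le2X$ on $J^{2\ell}$. Then $J$ contains at most $C\ln^2(2+X/a)$ events of size at least $8a/\kappa$.*

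*Proof.* Let $\tilde p$ be the Taylor polynomial of $p$ at a point of $J$, of degree $d=\max\{1,\lceil\log_2(2X/a)\rceil\}$. Cauchy's estimates give $\|p-\tilde p\|\le2X2^{-d}\le a$ on $J$. Hence $\|x-\tilde p\|\le2a$ and $\|\tilde p\|\le2X+a$ there.

Suppose $t_k,t_{k+1}\in J$ and $\mu_k\ge8a/\kappa$. By (5),

$$
\|\tilde p(t_{k+1})-\tilde p(t_k)\|\ge\kappa\mu_k-4a\ge\frac\kappa2\mu_k\ge\frac\kappa4\big(\|\tilde p(t_k)\|+a\big).
$$

Since $\|\tilde p(t)\|\le\|\tilde p(t_k)\|+\int_{t_k}^t\|\tilde p'\|$, it follows that

$$
\int_{t_k}^{t_{k+1}}\frac{\|\tilde p'\|}{\|\tilde p\|+a}\,dt\ge\ln(1+\kappa/4).
$$

Each component of $\tilde p$ has at most $d$ intervals of monotonicity, so

$$
\int_J\frac{\|\tilde p'\|}{\|\tilde p\|+a}\,dt\le\sum_{i=1}^n\int_J\frac{|\tilde p_i'|}{|\tilde p_i|+a}\,dt\le2nd\ln(2+2X/a).
$$

Comparing the two estimates, and counting the first event in $J$ separately, proves the lemma. ∎

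Conversely, control of the large events improves the approximation. The next lemma alternates these two steps. Put

$$
C_0=2+4\|A_1\|+4\|A_2\|+8\|BK\|/\kappa.
$$

**Lemma 3.** *Let $q,D\ge1$ be integers, and let $X>0$, $R\ge1$ and $0<\rho\le1/C_0$. Suppose that*

$$
W_0=[T-1-(q+1)(\bar\tau+1),\ T+q+1]\subset[0,\infty)
$$

*and that the following conditions hold.*

- *On $W_0$, the functions $\|x\|$, $\|\dot x\|$ and $\|BK\hat x\|$ are at most $X$.*
- *On $W_0$, $r$ is of class $C^q$ and $|r^{(q)}|\le R$.*
- *For each $s\in W_0$, the Taylor polynomial $r_s$ of $r$ at $s$, of degree $q-1$, satisfies $|r_s'(z)|\le D$ for complex $z$ with $|z-s|\le2\rho$.*

*If $\ell>0$ satisfies*

$$
2\ell\le\rho D^{-q-1},\qquad 8RX(C_0\ell)^{q+1}\le\kappa\,\delta(T), \tag{7}
$$

*then*

$$
N(T)-N(T-1)\le2\ell^{-1}\Gamma^{q+2},\qquad\text{where }\ \Gamma=CDq^2\ln^2\ell. \tag{8}
$$

*Proof.* For $0\le j\le q+1$, set $a_j=RX(C_0\ell)^j$, $\rho_j=\rho D^{-j}$, and

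$$
W_j=[T-1-(q+1-j)(\bar\tau+1),\ T+q+1-j].
$$

We have $\ell\le1/4$, $\rho_j\ge2\ell$ and $X/a_j\le\ell^{-q-1}$. Thus the bound of Lemma 2 with $a=a_j$ is at most $Cq^2\ln^2\ell$.

We claim that every interval $I\subset W_j$ with $|I|\le\ell$ can be divided into at most $\Gamma^j$ subintervals $J$, called pieces, each carrying a polynomial $p$ with

$$
\|x-p\|\le a_j\ \text{ on }J,\qquad\|p\|\le2X\ \text{ on }J^{\rho_j}. \tag{9}
$$

For $j=0$, take $p=0$. Assume the claim for some $j\le q$. Let $I\subset W_{j+1}$ with $|I|\le\ell$, and fix $s\in I$. The interval $r_s(I)$ contains $r(s)$ and has length at most $D\ell\le1$. Hence $I$, $r(I)$ and $r_s(I)$ lie in $W_j$. The induction hypothesis divides $I$ into at most $\Gamma^j$ pieces and $r_s(I)$ into at most $D\Gamma^j$ pieces. Cut $I$ at the following points:

- its own division points, of which there are fewer than $\Gamma^j$;
- the preimages under $r_s$ of the division points of $r_s(I)$, of which there are at most $qD\Gamma^j$ (none are needed if $r_s$ is constant);
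- the events of size at least $8a_j/\kappa$, of which there are at most $C\Gamma^jq^2\ln^2\ell$ by Lemma 2.

If the constant in $\Gamma$ is large enough, this produces at most $\Gamma^{j+1}$ intervals.

Let $J$ be one of them. Then $J$ and $r_s(J)$ each lie in one of the earlier pieces, with polynomials $p_1$ and $p_2$. If the interior of $J$ contains no event, let $v$ be the constant value of $BK\hat x$ there. Otherwise all events in the interior have size less than $8a_j/\kappa$. In that case $\|\hat x\|<8a_j/\kappa$ throughout the interior, and we let $v=0$. In both cases,

$$
\|v\|\le X,\qquad\|BK\hat x-v\|\le8\|BK\|a_j/\kappa.
$$

Taylor's theorem and $j\le q$ also give

$$
\|x(r(t))-p_2(r_s(t))\|\le XR\ell^q+a_j\le2a_j,\qquad t\in J.
$$

Choose $s'\in J$ and define

$$
p(z)=x(s')+\int_{s'}^z\big[A_1p_1(\xi)+A_2p_2(r_s(\xi))+v\big]\,d\xi.
$$

By (1), $\|x-p\|\le C_0\ell a_j=a_{j+1}$ on $J$. The convex set $J^{\rho_{j+1}}$ lies in the disc $|z-s|\le2\rho$, so $r_s$ maps it into $(r_s(J))^{\rho_j}$. On this set, therefore,

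$$
\|p\|\le X+2\rho\,(2\|A_1\|+2\|A_2\|+1)X\le2X.
$$

This proves (9) for $j+1$.

Finally, cover $W_{q+1}=[T-1,T]$ by at most $2/\ell$ subintervals of length at most $\ell$, and apply the claim with $j=q+1$. By (7), every event in $W_{q+1}$ has size at least $\delta(T)\ge8a_{q+1}/\kappa$. Lemma 2 allows at most $\Gamma$ events in each piece, and (8) follows. ∎

For scalar systems, we count the sign changes that are visible above the threshold.

**Lemma 4.** *Let $n=1$ and let $r$ be nondecreasing. Then $[0,T]$ can be divided into at most $C(1+T)$ intervals, on each of which either $x\ge-2\delta$ throughout or $x\le2\delta$ throughout.*

*Proof.* Put $y=x/\delta$, and choose $\varsigma\in\{-1,1\}$ with $A_2=\varsigma|A_2|$. Rule (2) enforces $2PBK\,x(\hat x-x)\le\sigma Px^2+\delta^2$, so

$$
y\dot y\le\Big(A_1+BK+\frac{\sigma+\beta}2\Big)y^2+A_2e^{\beta\tau(t)/2}\,y(t)y(r(t))+\frac1{2P}.
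$$

Hence there is a constant $L\ge\beta$ such that, wherever $|y|\ge1$,

$$
\frac d{dt}|y(t)|\le L|y(t)|+L\big[\varsigma\operatorname{sgn}(y(t))\,y(r(t))\big]_+. \tag{10}
$$

A *hump* is a connected component $H$ of $\{t\in[0,T]:|y(t)|>1\}$ whose height $Y(H)=\sup_H|y|$ is at least $2$. There are finitely many humps, and we order them by time. Let $\operatorname{sgn}H$ be the sign of $y$ on $H$, and put $w(H)=\ln(Y(H)/2)\ge0$. Since $|y|<2$ outside the humps, it suffices to show that the sign changes at most $C(1+T)$ times along the sequence of humps.

*Step 1: a short hump comes from a higher one.* Call $H$ *early* if $\inf H\le\bar\tau$. By (4) and (6), $y$ has Lipschitz constant at most $C$ on $[0,\bar\tau]$, so there are at most $C$ early humps. Since $|y(t)|\le Ce^{\beta t/2}$, each of them satisfies

$$
1+w(H)\le C+L|H|. \tag{11}
$$

If $H$ is not early, choose $t_H$ in its closure to maximize $\varsigma\operatorname{sgn}(H)\,y(r(t))$. If the maximum is at least $2$, then $r(t_H)$ belongs to a hump. We call it the *parent* $\pi H$ and put $Z=Y(\pi H)$. Otherwise $H$ has no parent, and we put $Z=2$. Early humps have no parent.

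A hump $H$ that is not early starts with $|y|=1$, so (10) gives

$$
Y(H)\le e^{L|H|}(1+L|H|Z).
$$

If $L|H|\le1/10$, then $Y(H)\le1.2+0.12Z$. Together with $Y(H)\ge2$, this gives $Y(H)\le0.3Z\le Z/e$. If $L|H|>1/10$, we use $Y(H)\le e^{2L|H|}Z$. In both cases,

$$
1+w(H)\le\ln(Z/2)+12L|H|. \tag{12}
$$

*Step 2: grouping the humps.* Since $r(t)\le t$ and $r$ is nondecreasing, we have $\pi H\le H$, and $H\le H'$ implies $\pi H\le\pi H'$ whenever both parents exist. Also, $\operatorname{sgn}\pi H=\varsigma\operatorname{sgn}H$.

Write $H\sim H'$ if $\pi^dH=\pi^dH'$ for some $d\ge0$ for which both sides are defined. This is an equivalence relation, and equivalent humps have the same sign. Iterating $\pi$ leads from any hump to a *root* $F$ of one of two kinds.

- If $\pi F=F$, the humps leading to $F$ form one class, and (12) gives $1\le12L|F|$.
- If $F$ has no parent, take a longest chain $H,\pi H,\dots,\pi^dH=F$. The humps leading to $F$ form $d+1$ classes, one for each distance from $F$. Sum (12) along the chain, using (11) for $F$ if it is early. The terms $w$ telescope, and we obtain $d+1\le12L\sum_{i=0}^d|\pi^iH|$, with an additional $C$ on the right if $F$ is early.

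Chains with different roots are disjoint. Hence there are at most $12LT+C$ classes.

*Step 3: distinct classes do not interlace.* Let $H_1<H_2<H_3<H_4$, with $\pi^dH_1=\pi^dH_3$ and $\pi^{d'}H_2=\pi^{d'}H_4$. If $d\le d'$, then $\pi^dH_2$ exists and equals $\pi^dH_1$ by monotonicity. If $d>d'$, then likewise $\pi^{d'}H_3=\pi^{d'}H_2$. In either case all four humps are equivalent.

Consequently, whenever two successive humps belong to different classes, either the first class occurs for the last time or the second occurs for the first time. The number of sign changes is thus at most twice the number of classes. ∎

**Remark 1.** Estimates of the type in [8], [9] require a smooth function. The state of (1) is in general only Lipschitz, since $\dot x$ jumps at the very events that are to be counted. Lemma 3 resolves this circularity one amplitude scale at a time. The monotonicity of sign-change counts in [10], [11] is also unavailable, because (10) holds only above the threshold. Lemma 4 replaces it by the balance (12) between height and duration. The final count in Step 3 is the elementary bound for Davenport–Schinzel sequences of order two [12].

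## IV. Growth Estimates

We now derive the main results. The first holds in every dimension.

**Theorem 1.** *Let the standing assumption hold.*

*(i) Let $q\ge0$ be an integer. If $\tau$ is of class $C^q$ and its derivatives up to order $q$ grow at most polynomially, then*

$$
N(T)\le T^M\exp\Big(\frac{\beta-\lambda}{2q+2}\,T\Big),\qquad T\ge2.
$$

*(ii) If $\tau$ is of class $C^\infty$ and, for some $\nu>0$,*

$$
|\tau^{(i)}(t)|\le(2+t)^{\nu i^2}\qquad\text{for all }i\ge1,\ t\ge0, \tag{13}
$$

*then $N(T)\le\exp\big(M\sqrt{T\ln T}\big)$ for $T\ge2$.*

*In both cases the constant $M$ is independent of $T$ and $\phi$.*

*Proof.* In this proof, constants may also depend on the assumed derivative bounds and, in (i), on $q$. By (6), it suffices to prove bounds of the stated form for $N(T)-N(T-1)$ with $T$ large, and then to sum over unit intervals.

(i) The case $q=0$ is (6). For $q\ge1$, apply Lemma 3 with $X=Ce^{-\lambda T/2}$, $\rho=1/C_0$, and $D,R\le T^{O(1)}$. Define $\ell$ by equality in the second condition of (7), so that

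$$
\ell^{-1}=CR^{1/(q+1)}e^{(\beta-\lambda)T/(2q+2)}.
$$

Since $\ell$ is exponentially small, the first condition holds for large $T$. Moreover, $\Gamma\le T^{O(1)}$, and (8) gives the assertion.

(ii) Take $q=\lceil\sqrt{T/\ln T}\rceil$. For large $T$, we have $W_0\subset[0,2T]$ and $|r^{(i)}|\le T^{\nu'i^2}$ on $W_0$ for all $i\ge1$, with a constant $\nu'\ge1$. Choose

$$
X=C,\quad R=T^{\nu'q^2},\quad\rho=\tfrac12T^{-\nu'q},\quad D=\lceil3T^{\nu'}\rceil,\quad\ell=T^{-(3\nu'+\beta)q}.
$$

For $|z-s|\le2\rho$,

$$
|r_s'(z)|\le T^{\nu'}\sum_{i=1}^{q-1}\frac{\big(2\rho\,T^{\nu'(i+1)}\big)^{i-1}}{(i-1)!}\le eT^{\nu'}\le D.
$$

Furthermore,

$$
\rho D^{-q-1}=T^{-(2\nu'+o(1))q},\qquad RX(C_0\ell)^{q+1}=T^{-(2\nu'+\beta+o(1))q^2}.
$$

Since $T^{q^2}\ge e^T$, both conditions in (7) hold for large $T$. Again $\Gamma\le T^{O(1)}$, so (8) yields

$$
N(T)-N(T-1)\le T^{O(q)}=e^{O(\sqrt{T\ln T})}.\qquad∎
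$$

**Remark 2.** Constant delays satisfy (13). So does the delay $2-\sin(t^2)$ of [5, Example 2], because Cauchy's estimate on a disc of radius $1/(2+t)$ gives $|\tau^{(i)}(t)|\le e^2\,i!\,(2+t)^i$.

The proof of Theorem 1 uses the triggering rule only through (4) and (5). It therefore also covers the rule $\|\hat x-x\|=\sigma'\|x\|+\delta(t)$ with $\sigma'>0$, which is of the type studied in [4], along any solution of (1) that satisfies (4) with some $\lambda\in[0,\beta)$.

The second result requires no smoothness of the delay.

**Theorem 2.** *Let the standing assumption hold, let $n=1$, and let $t-\tau(t)$ be nondecreasing. Then*

$$
N(T)\le C(1+T)^2,\qquad T\ge0,
$$

*where $C$ is independent of $\phi$ and depends on the delay only through $\bar\tau$.*

*Proof.* By (6), $N(\bar\tau)\le C$. Let $T>\bar\tau$, and take preimages under $r$ of the intervals in Lemma 4. This divides $[\bar\tau,T]$ into at most $C(1+T)$ intervals $J$, each with a sign $\iota\in\{-1,1\}$ such that

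$$
\iota A_2x(r(t))\ge-C\delta(t),\qquad t\in J.
$$

Call $k$ *regular* if $[t_k,t_{k+1}]$ lies in one such $J$ and has length at most $\ell_0$, where $\ell_0\le1$ is fixed below. For regular $k$, variation of constants gives

$$
\iota\big(x(t_{k+1})-x(t_k)\big)=\iota\int_{t_k}^{t_{k+1}}e^{A_1(t_{k+1}-t)}\big[(A_1+BK)x(t_k)+A_2x(r(t))\big]dt\ge-C\ell_0\mu_k.
$$

Fix $\ell_0$ so that $C\ell_0<\kappa$. Then (5) forces $\iota(x(t_{k+1})-x(t_k))\ge\kappa\mu_k$.

Define

$$
\Psi(\xi)=\int_0^\xi\frac{ds}{|s|+\delta(T)}.
$$

Between $x(t_k)$ and $x(t_{k+1})$ the denominator is at most $\mu_k$. Each regular index therefore increases $\iota\Psi(x(t_k))$ by at least $\kappa$. By (4), $|\Psi(x(t_k))|\le C(1+T)$. Hence a run of consecutive regular indices in the same $J$ has at most $C(1+T)$ members.

Among the inter-event intervals in $[\bar\tau,T]$, at most $T/\ell_0$ are longer than $\ell_0$, and at most $C(1+T)$ cross an endpoint of some $J$. There are thus at most $C(1+T)$ irregular indices and at most $C(1+T)$ runs, which proves the theorem. ∎

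## V. Examples

Both examples use the scalar plant of [2], [4], [5],

$$
\dot x(t)=g(t)-0.2\,\hat x(t),\qquad g(t)=-0.1\,x(r(t)), \tag{14}
$$

with $\phi\equiv1$, $P=1$, $\alpha=0.09$ and $\sigma=0.1$. Condition (3) holds with $b=0.1$ and $h=0.195$, and $\lambda<0.005$ for every $\bar\tau$. With $\theta(t)=\sqrt{0.9}\,e^{-\beta t/2}$, rule (2) enforces

$$
x(3x-4\hat x)\le\theta^2. \tag{15}
$$

At an event, equality holds with the left limit of $\hat x$. We use two consequences.

- **(P1)** If $|x|\ge\theta$, then $\hat x/x\ge1/2$. The same holds for the left limit of $\hat x$.
- **(P2)** An event increases $\hat x$ if $x>0$ and decreases it if $x<0$. No event occurs when $x=0$.

**Example 1.** *Let $\tau\equiv1$ and $\beta\ge4$. Then $cT^2\le N(T)\le CT^2$ for $T\ge6$.*

The upper bound is Theorem 2. For the lower bound, put $S_j=0.2\cdot250^{-j}$. We construct zeros $z_j$ of $x$ with $10/3\le z_0\le5$, $11/3\le z_{j+1}-z_j\le11$, and

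$$
(-1)^j\hat x(z_j)>0,\qquad(-1)^jx(z_j-s)\ge S_js\quad(0\le s\le1). \tag{16}
$$

Until the first zero, $\hat x=1$ and $-0.3\le\dot x\le-0.2$. This gives $z_0$.

Suppose $z=z_j$ has been constructed. By the symmetry $x\mapsto-x$, we may assume that $x$ is negative just before $z$. On $[z,z+1]$, we then have $g\ge0$ and $\int g\ge S_j/20$. Let $\bar x(t)=\max_{[z,t]}x$. Since $\dot x(z)>0$ and $\hat x\le\bar x$, equation (14) gives

$$
x(t)\ge0.8\,\bar x(t)>0,\qquad z<t\le z+1.
$$

For $Y=x(z+1)$, it follows that $Y\ge S_j/20-0.2\,\bar x(z+1)\ge S_j/20-Y/4$. Thus $Y\ge S_j/25$. Since $\theta(z)\le e^{-2z}$,

$$
\frac Y{\theta(z)}\ge0.008\,e^{20/3}\Big(\frac{e^{22/3}}{250}\Big)^j\ge6^{j+1}. \tag{17}
$$

By (P1) and (P2), $\hat x\ge Y/2$ from time $z+1$ until the next zero. During this time $x$ decreases, and both $\hat x(t)$ and $x(t-1)$ lie in $[0,5Y/4]$. Hence $Y/10\le-\dot x\le3Y/8$. The next zero is reached between $8/3$ and $10$ time units after $z+1$, and (16) holds for $j+1$.

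Suppose that $(z,z+1]$ contains $m$ events. On this interval, (P1) gives $x\le\max\{\theta(z),2\hat x\}$, also with the left limit of $\hat x$. Since $\hat x(z)<0$, induction over the events gives $Y\le2^m\theta(z)$. By (17), $m\ge2(j+1)$. As $z_j+1\le6+11j$, summing over $j$ proves the lower bound. ∎

**Remark 3.** The assumption $\sigma>0$ cannot be dropped. With $\sigma=0$ in Example 1, inequality (15) becomes $4x(x-\hat x)\le\theta^2$. Properties (P1) and (P2), and hence (17), remain valid. Now $x^2-[\hat x]_+^2\le\theta^2/2$ whenever $x\ge0$, so $Y^2\le(m+1)\theta(z)^2/2$. Thus $m\ge36^{j+1}$, and $N$ grows exponentially. The relative term is not needed in [5] to exclude Zeno behavior, but here it reduces the event count from exponential to quadratic.

**Example 2.** *Let $\bar\tau=20$ and $0<\varepsilon<1$. There is $\gamma>0$, depending only on $\varepsilon$, such that the following hold for every $\beta\ge\gamma+6$.*

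*(a) For each integer $q\ge0$, there is a smooth delay with bounded derivatives up to order $q$, and with $\dot\tau\le1+\varepsilon$ if $q\ge1$, such that*

$$
N(T)\ge c\exp\Big(\frac{\beta-\gamma}{2q+2}\,T\Big)\quad\text{for all large }T.
$$

*(b) There is a delay satisfying (13) and $\dot\tau\le1+\varepsilon$ such that $N(T)\ge c\exp\sqrt{T\ln T}$ for all large $T$.*

We construct $r$ together with the solution. The idea is to let $r$ oscillate around an earlier zero of $x$.

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $|\chi^{(i)}|\le C^i(i!)^2$. The normalized primitive of $e^{-1/(t(1-t))}$ on $(0,1)$ is a standard choice. To *move* $r$ means to interpolate between two values with a rescaled copy of $\chi$. Put $\psi(t)=\chi(4t)-\chi(4t-3)$, which is supported in $[0,1]$ and equals $1$ on $[1/4,3/4]$. Define

$$
\omega=\frac{\varepsilon}{20\max\chi'}\le\frac1{20},\qquad S_j=0.06\,(0.08\,\omega)^j,\qquad G_j=\frac{\omega S_j}{10}.
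$$

Choose $\gamma$ so that $G_j\ge100\,e^{-\gamma(5+2j)/2}$ for all $j\ge0$.

The construction proceeds in cycles. Cycle $j$ starts at a time $s_j\ge5+2j$, with

$$
r(s_j)=z_j\in[s_j-2,s_j-1],\qquad x(z_j)=0,\qquad\dot x\le-S_j\ \text{ on }[z_j-\omega,z_j+\omega]. \tag{18}
$$

To begin, hold $r=0$ on $[0,4]$. There $-0.3\le\dot x\le-0.06$, and $x$ vanishes at $z_0=10/3$. Move $r$ to $z_0$ during $[4,5]$, and put $s_0=5$.

Assume (18), and write $\vartheta=\theta(s_j)$ and $G=G_j$. Then

$$
G\ge100\,\vartheta\,e^{(\beta-\gamma)s_j/2}. \tag{19}
$$

For $|r-z_j|\le\omega$, the forcing $g$ is an already determined, continuous, increasing function of $r$. It vanishes at $z_j$ and satisfies $|g|\ge S_j|r-z_j|/10$. The cycle has four stages.

*Stage 1: wait.* Hold $r=z_j$, so that $g=0$, until $|\hat x|\le\vartheta$. This takes less than $12$ time units. Indeed, suppose $v=\hat x(s_j)>\vartheta$; the negative case is symmetric. By (P1), $x(s_j)\le2v$. By (P2), $\hat x\ge v$ until the first event with $x<0$. Up to that event, $\dot x\le-0.2v$, while (15) forces $x\ge-\vartheta/4$. The event therefore occurs within $11.25$ time units and sets $|\hat x|\le\vartheta/4$. At the end of the stage, (P1) gives $|x|\le2\vartheta$.

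*Stage 2: oscillate.* Let an integer $m\ge1$ and an amplitude $a\in(0,\omega]$, both specified below, satisfy

$$
S_ja\ge100\,\vartheta m. \tag{20}
$$

Divide the next time unit into $m$ equal slots. Suppose that $|x|\le3\vartheta$ and $|\hat x|\le4\vartheta$ at the start $t'$ of the $i$th slot. In this slot, set

$$
r(t)=z_j+\xi\,\psi(m(t-t')),\qquad|\xi|\le a.
$$

The integral of $g$ over the slot is continuous in $\xi$. For $\xi=\pm a$, it has the sign of $\xi$ and magnitude at least $S_ja/(20m)\ge5\vartheta$. We can therefore choose $\xi$ so that $x(t')+\int g=2(-1)^i\vartheta$.

Since $g$ has one sign in the slot, $x(t')+\int_{t'}^tg$ stays in $[-3\vartheta,3\vartheta]$. As long as $|x|\le4\vartheta$, we also have $|\hat x|\le4\vartheta$, and the control term changes $x$ by at most $0.8\vartheta$. Hence $|x|\le3.8\vartheta$ in the whole slot, and $1.2\vartheta\le(-1)^ix\le2.8\vartheta$ at its end. The next slot can then be treated in the same way.

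By (P1), $\hat x$ has alternating signs at the ends of the slots. This stage therefore contains at least $m-1$ events.

*Stage 3: create a new zero.* Choose $r_\pm\in[z_j-\omega,z_j+\omega]$ at which $g=\pm G$. Move $r$ to $r_+$ in time $0.1$, hold it for time $0.5$, and move it to $r_-$ in time $0.1$. Over this period, $|g|\le G$ and $\int g\ge0.4G$. Initially $|x|,|\hat x|\le0.04G$ by (19). While $|x|\le G$, the control term contributes at most $0.14G$. Thus $|x|\le0.88G$ throughout, and $x\ge0.22G$ at the end.

Now hold $r=r_-$ until $x=-0.2G$. During this hold,

$$
-1.2G\le\dot x\le-0.8G=-S_{j+1}.
$$

The hold lasts at most $1.35$ time units. It contains a zero $z_{j+1}$ at distance at least $1/6>\omega$ from both of its ends, and at most $1/4$ from its right end.

*Stage 4: advance.* Move $r$ forward to $z_{j+1}$ in one time unit, and call the final time $s_{j+1}$. Then (18) holds for $j+1$.

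Each cycle lasts between $2$ and $17$ time units, so $0\le\tau\le17+2+\omega<20$. The function $r$ is smooth, because all its parts are flat at their endpoints. Outside Stage 2, we have $\dot r\ge-\varepsilon$ and $|r^{(i)}|\le C^i(i!)^2$ for $i\ge1$. In Stage 2, $|r^{(i)}|\le am^i\max|\psi^{(i)}|$. In particular, $|\dot r|\le\varepsilon$ there if $am\le\omega$.

For (a), choose

$$
m=\big\lfloor e^{(\beta-\gamma)s_j/(2q+2)}\big\rfloor,\qquad a=\omega m^{-q}.
$$

Then (19) implies (20), and $am^i\le\omega$ for $i\le q$.

For (b), choose

$$
m=\big\lfloor e^{\sqrt{s_j\ln s_j}}\big\rfloor,\qquad a=\omega e^{-s_j}/m.
$$

Since $m\le e^{s_j}$ and $\beta-\gamma\ge6$, inequality (19) again implies (20). Moreover, $am\le\omega$ and

$$
am^i\le\exp\big(i\sqrt{s_j\ln s_j}-s_j\big)\le s_j^{\,i^2/4}.
$$

Together with the bounds on $\chi^{(i)}$, this gives (13).

For large $T$, the last cycle completed by time $T$ starts at $s_j\ge T-34$. Its $m-1$ events give the lower bounds in (a) and (b). ∎

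**Remark 4.** The delays in Example 2 depend on $\beta$, but $\gamma$ does not. Letting $\beta\to\infty$ shows that $2q+2$ in Theorem 1(i) cannot be replaced by a larger number. Part (b) shows that the order $\sqrt{T\ln T}$ is optimal for the class (13). For differentiable delays, the hypothesis of Theorem 2 reads $\dot\tau\le1$, and part (a) shows that the constant $1$ cannot be increased.

## VI. Conclusions

We have bounded the number of events of the scheme in [5] when the relative threshold is positive and the exponential threshold decays faster than the certified rate. The bounds improve with the smoothness of the delay and are subexponential in every dimension under (13). For scalar systems with a nondecreasing delayed argument, the worst-case growth is exactly quadratic. The lower bound for the class (13) uses a time-varying delay. Whether constant delays always give polynomial growth when $n\ge2$ remains open.
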